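# Provably Finding Many Overlapping Planted Cliques via Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the nuclear norm relaxation of the densest submatrix problem on inputs with many overlapping densest submatrices. Plant $\ell$ independent random $m$-cliques in the random graph $G(N,p)$. Assume that the total edge density is bounded away from one and that $C\log^3N\le m\le N/\log N$. We prove that the optimal set of the relaxation is exactly the convex hull of the planted cliques whenever
$$m\ge C\sqrt{pN}\qquad\text{and}\qquad \ell\le N/(C\log N).$$
The first condition is necessary up to the constant, even for one clique. The second is necessary up to the logarithm. The relaxation remains exact after any edge deletions that spare at least one clique.

As a consequence, the Lovász bound on the clique number is exact for dense random intersection graphs with cliques of size at least $C\sqrt{N\log N}$. For these graphs, maximum cliques had been certified only at higher levels of the sum-of-squares hierarchy. We also show that a conjecture of Olanubi, Agar and Ames on tied densest submatrices fails for blocks of density less than one.

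## 1 Introduction

The *densest submatrix problem* asks for an $m\times n$ submatrix of a binary matrix with as many ones as possible. It contains the maximum clique problem and is therefore NP-hard.

Convex relaxations nevertheless solve many planted instances. Feige and Krauthgamer [8] showed this for the Lovász number and one planted clique of size $C\sqrt N$. Ames and Vavasis [2] obtained a corresponding result for the nuclear norm, and Bombina and Ames [4] treated one dense submatrix. Guarantees for several disjoint blocks appear in [3, 7].

Olanubi, Agar and Ames [1] consider a target block among many others, and require it to be denser than all of them by a definite margin. Their experiments show more. On social networks with several maximum cliques, some of which overlap, the relaxation returns a convex combination of those cliques. They conjecture this behaviour for disjoint tied blocks [1, Conjecture 2.1] and ask for the phase transition that governs it.

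A collaboration network is a union of groups, and each person belongs to many groups. We answer the question in this setting, with ties and heavy overlap.

### 1.1 Contributions

**Definition 1.1 (Overlapping Planted Clique Model).** Let $U_1,\dots,U_\ell$ be independent uniformly random $m$-subsets of $[N]$, with characteristic vectors $u_1,\dots,u_\ell$. The graph $G$ is the union of the cliques on these sets and an independent copy of $G(N,p)$, called the *noise*. We write $A$ for its adjacency matrix.

Adjacency matrices always have ones on the diagonal. An event holds *with high probability* (w.h.p.) if it fails with probability $O(N^{-10})$.

The following is a special case of our main result, Theorem 2.1.

**Theorem 1.2 (Perfect Recovery of Overlapping Cliques).** *There is a constant $C$ with the following property. Let $p=1/2$ and suppose that*
$$C\sqrt N\le m\le \frac N{\log N},\qquad \ell\le\min\Big\{\frac{N^2}{m^2},\frac N{C\log N}\Big\}.$$
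*Then w.h.p. the optimal solutions of the relaxation (2.1) below, with $n=m$ and $\gamma\ge2$, are exactly the convex combinations of $u_1u_1^T,\dots,u_\ell u_\ell^T$.*

So the relaxation needs the same clique size for $N/(C\log N)$ cliques as for one, up to a constant. A vertex may lie in polynomially many cliques, and the cliques may cover a constant fraction of all pairs.

Ties make the proof delicate. A dual certificate must have every $u_s$ as an exact top eigenvector, which imposes about $N\ell$ linear equations. An explicit matrix satisfies them approximately. The correction that makes them exact has Frobenius norm far larger than $m$, and it depends on the same randomness as the error it removes. We arrange for each part of the error to be removed through vertices that played no role in creating it. The correction then becomes a sum of matrix martingales.

## 2 The Densest Submatrix Problem with Ties

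### 2.1 Formulation and Relaxation

Let $\Omega$ be the set of zero entries of a binary matrix. After an auxiliary variable is eliminated, the relaxation of [1, 4] reads
$$\min\Big\{\|X\|_*+\gamma\sum_{(i,j)\in\Omega}X_{ij}\ :\ \sum_{i,j}X_{ij}=mn,\ \ 0\le X_{ij}\le1\Big\}.\tag{2.1}$$
A submatrix with row and column characteristic vectors $u,v$ is represented by $X=uv^T$.

For a graph $G$, the Lovász number $\vartheta(\bar G)$ is the minimum of $\lambda_{\max}(Q)$ over symmetric matrices $Q$ that equal one on the diagonal and on the edges of $G$. It is an upper bound on the clique number $\omega(G)$ [13].

### 2.2 A Sufficient Condition for Perfect Recovery

**Theorem 2.1.** *For each $\delta\in(0,1)$ there is $C_0$ such that the following holds. Sample $G$ from the overlapping planted clique model, where*
$$p\le1-\delta,\qquad \ell m^2\le N^2/\delta,\qquad C_0\log^3N\le m\le N/\log N,\tag{2.2}$$
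$$m\ge C_0\sqrt{pN},\qquad \ell\le N/(C_0\log N).\tag{2.3}$$
*Then w.h.p. the following statements hold simultaneously for all spanning subgraphs $G'$ of $G$ in which at least one $U_s$ is still a clique.*

1. *For $n=m$ and every $\gamma\ge2$, the optimal set of (2.1) for $G'$ is the convex hull of $\{u_su_s^T: U_s\text{ is a clique of }G'\}$.*
2. *We have $\vartheta(\bar G')=\omega(G')=m$, and every maximum clique of $G'$ is planted.*

The first two conditions in (2.2) say that the edge density is bounded away from one.

The subgraph $G'$ may be chosen by an adversary who sees $G$. The adversary can produce a heterogeneous background, and can replace planted cliques by smaller cliques or by dense subgraphs. No density gap is needed. If each competing block lacks even one edge, the surviving clique is the unique optimum.

**Corollary 2.2 (Random Intersection Graphs).** *Let each vertex join each of $\ell$ cliques independently with probability $m_0/N$, and add noise $G(N,p)$. Suppose that $p\le1-\delta$, $\ell m_0^2\le N^2/\delta$, and $C(\delta)\sqrt{N\log N}\le m_0\le N/(2\log N)$. Then w.h.p. $\vartheta(\bar G)=\omega(G)$. Moreover, for $m=n=\omega(G)$ and $\gamma\ge2$, the optimal set of (2.1) is the convex hull of the maximum cliques.*

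*Proof.* Condition on the clique sizes and let $m$ be the largest. W.h.p. $m_0/2\le m\le2m_0$. Enlarge each clique to size $m$ with uniformly random extra vertices. The result is distributed as in Definition 1.1. It satisfies (2.2) and (2.3) with $\delta/4$ in place of $\delta$, and the original graph is an admissible $G'$. ∎

### 2.3 Necessary Conditions for Perfect Recovery

**Proposition 2.3.** *Let a binary $N\times N$ matrix $A$ have average row sum $d>m^2$, and let $n=m$. Then no submatrix is optimal for (2.1), for any $\gamma\ge0$.*

*Proof.* The matrix $X=m^2A/(Nd)$ is feasible and incurs no penalty. It satisfies $\|X\|_*\le\sqrt N\|X\|_F=m^2/\sqrt d<m$. Every submatrix has objective value at least $m$. ∎

Under (2.2), the expected value of $d$ has order $1+pN+\ell m^2/N$. The Efron–Stein inequality gives $\operatorname{Var}(Nd)=O(\ell m^4+pN^2)$. Hence the relaxation fails with probability tending to one if $m\le c\sqrt{pN}$ or $\ell\ge CN$. So (2.3) is tight up to a constant factor in $m$ and a logarithmic factor in $\ell$.

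The next result explains why we work with cliques.

**Proposition 2.4.** *Let $\gamma>0$. Suppose that $X_1=u_1v_1^T$ and $X_2=u_2v_2^T$, representing $(U_1,V_1)$ and $(U_2,V_2)$, are both optimal for (2.1).*

1. *We have $|U_1\cap U_2|/m=|V_1\cap V_2|/n$.*
2. *If these intersections are empty, then all rows of $A[U_1,V_1]$ have the same sum.*

*Proof.* The midpoint is optimal too, so $\|X_1+X_2\|_*=2\sqrt{mn}$. A matrix $Q$ with $\|Q\|\le1$ and $\langle Q,X_1+X_2\rangle=2\sqrt{mn}$ maps $v_i/\sqrt n$ to $u_i/\sqrt m$, and $Q^T$ maps it back. Computing $u_2^TQv_1$ in two ways proves the first claim.

For the second, take distinct $i,i'\in U_1$ and replace $u_1$ in the midpoint by $u_1+\tau(e_i-e_{i'})$. This is feasible for $|\tau|\le1$. The nuclear norm changes by $O(\tau^2)$. The penalty changes by $\gamma\tau/2$ times the difference of the two row sums, so that difference is zero. ∎

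Conjecture 2.1 of [1] asserts that all convex combinations of disjoint tied blocks are optimal w.h.p., for block densities $q\in(0,1]$ above a signal-to-noise threshold. **The conjecture is false for $q<1$.**

Take a $2m\times2m$ matrix with two diagonal blocks of independent fair bits and zeros elsewhere. The signal-to-noise condition holds for large $m$. The first block has equal row sums with probability at most $(C/\sqrt m)^{m-1}$, so the conclusion almost never holds.

Conditioning on both blocks being densest does not help, because that event has probability $\Omega(m^{-2})$. Indeed, the blocks tie with probability at least $1/(m^2+1)$. With probability $1-e^{-\Omega(m)}$, all row and column sums exceed $0.4m$. Trading $j$ rows and $j'$ columns of one block for those of the other then loses at least $0.4m\max\{j,j'\}$ ones and gains at most $jj'$. Applied to both blocks, this leaves only $j,j'\in[0.4m,0.6m]$, which Hoeffding's inequality and a union bound exclude.

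### 2.4 Relationship with Existing Recovery Guarantees

For $\ell=1$, Theorem 2.1 gives the threshold of [2, 8] up to a constant. Unlike [1], it needs no gap between competing blocks. Unlike [3, 7], it does not need disjointness.

The closest work is by Göbel, Ruff and Schiller [10], who answered a question from [15] by recovering the cliques of a dense random intersection graph when $m_0\gg\sqrt{N\log N}$. Their recovery and their certificates of optimality use higher-degree sum-of-squares programs. Without the cliques as input, they certify $\omega\le(1+o(1))m_0$ in degree $O(1/\epsilon)$ when $m_0\gg N^{1/2+\epsilon}$. They also show that the usual spectral bound is too large by a polynomial factor.

Corollary 2.2 shows that the basic semidefinite program already gives the exact clique number, down to their recovery threshold. Theorem 2.1 also covers sparse graphs with cliques of polylogarithmic size. Their algorithms do two things that we do not address: they list the non-maximum cliques, and they tolerate some edge insertions.

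Several ingredients of the proof have precedents.

- Least-squares certificates and the use of independent pieces of the data come from matrix completion [6, 11].
- The product kernel (3.3) is the one in Friedgut's spectral treatment of intersecting families [9].
- Lemma 3.5 compares a sampled kernel with its integral operator, in the spirit of [12].

## 3 Derivation of the Recovery Guarantee

Fix a small $\varepsilon>0$, depending only on $\delta$, and put
$$\alpha=m/N,\qquad \eta=\alpha/(1-\alpha),\qquad \beta=\varepsilon^2/\log N.$$
The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend on $\delta$ but not on $\varepsilon$. For large $C_0$ the hypotheses give
$$\ell\le\beta N,\quad pN\le\varepsilon^2m^2,\quad m\ge\varepsilon^{-2}\log^3N,\quad \alpha\le1/\log N\le\varepsilon,\quad \alpha^2\ell\lesssim1.\tag{3.1}$$
We write $|\cdot|$ for the Euclidean norm of a vector, $\circ$ for the entrywise product, and $J$ for the all-ones matrix. Row $i$ of a matrix $R$ is denoted $R_i$ and treated as a column vector.

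### 3.1 Optimality Conditions

Let $P$ be the orthogonal projection onto $\operatorname{span}(\mathbf 1,u_1,\dots,u_\ell)$.

**Lemma 3.1.** *The conclusions of Theorem 2.1 hold under the following two conditions.*

*(i) There is a symmetric $Q=mP+W$ with $WP=0$, $\|W\|<m$, and $Q_{ij}=1$ whenever $A_{ij}=1$.*

*(ii) Every positive semidefinite $X=PXP$ that vanishes on the zeros of $A$ is a nonnegative combination of the matrices $u_su_s^T$.*

*Proof.* Let $\Omega$ be the zero set of the adjacency matrix of $G'$. We have $\|Q\|=m$, so $Q_{ij}\ge-m$. Every feasible $X$ therefore satisfies
$$\|X\|_*+\gamma\sum_\Omega X_{ij}\ \ge\ \frac{\langle Q,X\rangle}m+\gamma\sum_\Omega X_{ij}\ \ge\ m+\Big(\gamma-1-\frac1m\Big)\sum_\Omega X_{ij}.$$
Convex combinations of surviving cliques have value $m$, so they are optimal.

Conversely, an optimal $X$ vanishes on $\Omega$ and has $\langle Q,X\rangle=m\|X\|_*$. Each pair $a,b$ of its singular vectors then has $a^TQb=m$, which forces $a=b\in\operatorname{range}P$. By (ii), $X=\sum_sw_su_su_s^T$ with $w\ge0$. Feasibility gives $\sum w_s=1$, and $w_s=0$ unless $U_s$ survives.

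Finally, $Q$ shows that $\vartheta(\bar G')\le m$. Any $m$-clique of $G'$ gives an optimal $X$, so it is planted. ∎

### 3.2 An Initial Choice of Lagrange Multipliers

Let $x_i\in\{0,1\}^\ell$ record the cliques that contain vertex $i$. We identify such vectors with subsets of $[\ell]$. Let $\nu$ be the product Bernoulli$(\alpha)$ law, and define
$$\chi_s(x)=\frac{x_s-\alpha}{\sqrt{\alpha(1-\alpha)}}\in\{\eta^{-1/2},-\eta^{1/2}\},\qquad \chi_S=\prod_{s\in S}\chi_s .$$
The $\chi_S$ form an orthonormal basis of $L^2(\nu)$. Put
$$\varphi(x)=N^{-1/2}\big(1,\chi_1(x),\dots,\chi_\ell(x)\big),$$
with coordinates indexed by $0,\dots,\ell$. The matrix $\Phi$ with rows $\varphi_i=\varphi(x_i)$ has the same range as $P$.

The vector $a_s=\sqrt N(\alpha e_0+\sqrt{\alpha(1-\alpha)}\,e_s)$ satisfies $\langle a_s,\varphi(x)\rangle=x_s$. Let $\Pi(x)$ be the orthogonal projection onto
$$L(x)=\{a_s:s\in x\}^\perp=\operatorname{span}\{\varphi(y):y\cap x=\emptyset\}.$$

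Call $x$ *typical* if it has at most $t=12\alpha\ell+150\log N$ elements. W.h.p. every $x_i$ is typical. By (3.1),
$$\alpha t\lesssim1,\qquad t\lesssim\beta m,\qquad |\varphi(x)|^2\lesssim t/m\lesssim\beta\quad\text{for typical }x.\tag{3.2}$$

Define
$$\kappa(x,y)=\prod_{s=1}^\ell\big(1-\eta\chi_s(x)\chi_s(y)\big)=\sum_S(-\eta)^{|S|}\chi_S(x)\chi_S(y).\tag{3.3}$$
The factor for $s$ is $0$, $1+\eta$ or $1-\eta^2$, according as $s$ lies in both, one or neither of $x,y$. So $\kappa(x,y)>0$ exactly when $x$ and $y$ are disjoint. For typical disjoint $x,y$ we have $\kappa=1+O(\alpha t)$.

At most $mt$ vertices meet a typical $y$. Summing over the vertices with typical $x_i$ therefore gives
$$\sum_i\big(1-(1-\alpha)\kappa(x_i,y)\big)^2\lesssim mt+N(\alpha t)^2\lesssim\beta m^2.\tag{3.4}$$

Let $\zeta_{ij}=-1$ on noise edges and $\zeta_{ij}=p/(1-p)$ on other pairs. These variables are independent, centered and bounded, with variance $\lesssim p$. Define matrices with zero diagonal by
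$$K^0_{ij}=(1-\alpha)\kappa(x_i,x_j),\qquad K_{ij}=(1+\zeta_{ij})K^0_{ij}.$$
Then $0\le K_{ij}\lesssim1$, and $K_{ij}>0$ exactly when $A_{ij}=0$.

Our certificate will be $Q=J-K-Z$, where $Z$ is symmetric, is supported on the zeros of $A$, and satisfies
$$Z\Phi=(J-K)\Phi-m\Phi.\tag{3.5}$$

### 3.3 Concentration Inequalities

Fix a partition of $[N]$ into five groups $I_1,\dots,I_5$ whose sizes differ by at most one. Let $\Phi_c$ denote $\Phi$ with the rows outside $I_c$ set to zero.

The first lemma is a form of the matrix Freedman inequality [16], with a trace in place of the dimension as in [14].

**Lemma 3.2.** *Let $D_j$ be symmetric martingale differences with $\|D_j\|\le L$, and put $V=\sum_j\mathbf E[D_j^2\mid\text{past}]$. For $0<\theta\le1/L$ and $\tau\ge2$,*
$$\Pr\Big(\big\|\textstyle\sum_jD_j\big\|\ge\tau/\theta+\theta\|V\|\Big)\le4\theta^2e^{-\tau}\,\mathbf E\operatorname{Tr}V.$$

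**Lemma 3.3** (Brailovskaya and van Handel [5]). *Let $X$ be a sum of independent centered symmetric $N\times N$ matrices of norm at most $L$. Put $\sigma^2=\|\mathbf EX^2\|$ and $v^2=\sup_{\|H\|_F\le1}\mathbf E\langle H,X\rangle^2$. With probability at least $1-2Ne^{-\tau}$,*
$$\|X\|\le2\sigma+C\big(v^{1/2}\sigma^{1/2}\log^{3/4}N+v\tau^{1/2}+L^{1/3}\sigma^{2/3}\tau^{2/3}+L\tau\big).$$
*In particular, $\|X\|\lesssim\sigma+(v+L)\log^2N$ w.h.p.*

The vectors $x_i$ are dependent because the clique sizes are fixed. We reveal them in a fixed order and use only the first $0.9N$ steps. An object is *predictable* at step $j$ if the earlier vectors and the noise determine it.

**Lemma 3.4.** *The following holds with probability $1-O(N^{-20})$. At every step there is a predictable set $\mathcal A_j$ of typical vectors on which the conditional law of $x_j$ has density $\Lambda_j=1+O(\varepsilon)$ with respect to $\nu$. The complement of $\mathcal A_j$ has probability $O(N^{-100})$ under both laws.*

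*Moreover, let $f_j(y)\succeq0$ be predictable matrix functions of rank at most $N$, and put $\bar F=\sum_j\mathbf E_\nu f_j$.*

*(a) For fixed $L$, if all $\|f_j(x_j)\|\le L$, then $\|\sum_jf_j(x_j)\|\lesssim\|\bar F\|+L\log N$.*

*(b) If $\|f_j(y)\|\lesssim\beta$ for typical $y$, $\mathbf E_\nu\|f_j\|^2\le N^{10}$, and $\|\bar F\|\lesssim1$, then $\|\sum_jf_j(x_j)-\bar F\|\lesssim\varepsilon$.*

A *kernel* is a function $\mathcal T(x,y)=\mathcal T(y,x)^T$ whose values are square matrices of order at most $N$. We identify it with the operator $f\mapsto N\,\mathbf E_{y\sim\nu}\mathcal T(\cdot,y)f(y)$ on $L^2(\nu)$. Write $[\mathcal T]$ for the block matrix $(\mathcal T(x_i,x_j))_{i,j}$, and $[\mathcal T]^\circ$ for this matrix with its diagonal blocks set to zero.

**Lemma 3.5.** *For a fixed kernel $\mathcal T$, the following hold w.h.p.*

*(a) If $\mathcal T\succeq0$ and $\|\mathcal T(x,x)\|\lesssim\beta$ for typical $x$, then $\|[\mathcal T]\|\lesssim\|\mathcal T\|+\varepsilon^2$.*

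*(b) Suppose that every eigenvalue of $\mathcal T$ is $\pm1$ or $O(\varepsilon)$, and let $\mathcal T_\pm$ project onto the $\pm1$ eigenspaces. Suppose that $\|\mathcal T^2(x,x)\|\lesssim\beta$ for typical $x$, and that every block row of $[\mathcal T]^\circ$ has squared norm $\lesssim\beta$. Then*
$$\big\|[\mathcal T]^\circ-[\mathcal T_+]+[\mathcal T_-]\big\|\lesssim\varepsilon.$$

Lemmas 3.2, 3.4 and 3.5 are proved in Appendix A.

### 3.4 A Bound on the Initial Choice

**Lemma 3.6.** *W.h.p. $\|\Phi^T\Phi-I\|\lesssim\varepsilon$ and $\|J-K-mP\|\lesssim\varepsilon m$.*

*Proof.* Lemma 3.4(b), applied to $\varphi\varphi^T$ in each group, gives the first bound. Hence $\|\Phi\Phi^T-P\|\lesssim\varepsilon$.

Consider the scalar kernel $\mathcal T=(1-(1-\alpha)\kappa)/m$. By (3.3), it has eigenvalue $1$ on $\chi_S$ for $|S|\le1$, and eigenvalue $(-\eta)^{|S|-1}$ otherwise. So $[\mathcal T_+]=\Phi\Phi^T$ and $\mathcal T_-=0$. For typical $x$,
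$$\mathcal T^2(x,x)\le\frac N{m^2}\Big(\alpha^2+\prod_s\big(1+\eta^2\chi_s(x)^2\big)-1\Big)\lesssim\frac{N\alpha t}{m^2}\lesssim\beta.$$
The row condition is (3.4). Lemma 3.5(b) gives $\|J-I-K^0-m\Phi\Phi^T\|\lesssim\varepsilon m$. Lemma 3.3 gives $\|K-K^0\|\lesssim\sqrt{pN}+\log^2N\lesssim\varepsilon m$. ∎

### 3.5 Construction of the Correction Maps

There are two obstructions to solving $Z\Phi=R$ with $Z$ symmetric and supported on the zeros of $A$. First, $R$ must lie in
$$\mathcal R=\{R\in\mathbb R^{N\times(\ell+1)}:R_i\in L(x_i)\text{ for all }i\}.$$
Second, the antisymmetric matrix $\Theta(R)=(R^T\Phi-\Phi^TR)/2$ must vanish. We show that there is no other obstruction, even if $Z$ may use only the pairs that meet one group.

For a group $I_c$, let $\mathcal R_c$ consist of the matrices in $\mathcal R$ supported on the rows in $I_c$. Define
$$G_i^c=\sum_{j\in I_c}K_{ij}\varphi_j\varphi_j^T\qquad(i\in[N]).$$
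For a square matrix $B$ of order $\ell+1$ and for $Y\in\mathcal R_c$, define elements of $\mathcal R_c$ by
$$\mathcal N_c(B)_i=\Pi(x_i)B\varphi_i,\qquad \mathcal H_c(Y)_i=\sum_{j\in I_c}K_{ij}\big(\langle Y_i,\varphi_j\rangle+\langle Y_j,\varphi_i\rangle\big)\varphi_j\qquad(i\in I_c).$$

**Lemma 3.7.** *W.h.p. the following hold for each $c$.*

*(a) Each $G_i^c$ has range $L(x_i)$, and its nonzero eigenvalues are $\asymp1$.*

*(b) If $B_{ss}=0$ for all $s\ge1$, then $\|\mathcal N_c(B)\|_F\asymp\|B\|_F$.*

*(c) The operator $\mathcal H_c$ is positive semidefinite, has range $\{R\in\mathcal R_c:\Theta(R)=0\}$, and has nonzero eigenvalues $\gtrsim1$.*

*Proof.* Let $\mu(x,y)=\kappa(x,y)\nu(x)\nu(y)$. Under this law the pairs $(x_s,y_s)$ are independent. They equal $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $\alpha,\alpha,1-2\alpha$, and $\mathbf E_\mu\chi_s(x)\chi_s(y)=-\eta$. Put
$$G(x)=N\,\mathbf E_\mu[\varphi(y)\varphi(y)^T\mid x]=gg^T+(1+O(\alpha))\sum_{s\in[\ell]\setminus x}e_se_s^T,$$
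where
$$g=e_0-\eta^{1/2}\sum_{s\in x}e_s+\eta^{3/2}\sum_{s\in[\ell]\setminus x}e_s.$$
The last sum has squared norm at most $\eta^3\ell\lesssim\alpha$. So $G(x)$ has range $L(x)$ and satisfies $G(x)\succeq\Pi(x)/3$ for every $x$. For typical $x$ we also have $\|G(x)\|\lesssim1$.

**(a)** Reveal $i$ first and then $I_c\setminus\{i\}$. Apply Lemma 3.4(b) to $\kappa(x_i,y)\varphi(y)\varphi(y)^T$. Its moment condition holds because the product formula gives $\mathbf E_y\kappa(x,y)^4\lesssim1$ for typical $x$. Without noise, $G_i^c$ is thus within $O(\varepsilon)$ of $G(x_i)/5$.

The noise adds independent centered terms of norm $\lesssim\beta$ and total variance $\lesssim\beta$. Their sum is $O(\varepsilon)$ by Lemma 3.2, with $\theta=\varepsilon/\beta$ and $\tau=100\log N$. Every summand has range in $L(x_i)$, which proves (a).

**(b)** Expand $N\varphi(y)^TB\varphi(x)$ and group the terms by the coordinates of $[\ell]$ that they involve. Different groups are orthogonal in $L^2(\mu)$. Each group contains at most two unit functions, with inner product $-\eta$ or $\eta^2$. Hence
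$$N\,\mathbf E_\nu|G(x)^{1/2}B\varphi(x)|^2=N^2\,\mathbf E_\mu\big(\varphi(y)^TB\varphi(x)\big)^2=(1+O(\eta))\|B\|_F^2.\tag{3.6}$$
Apply Lemma 3.4(b) to the quadratic form $B\mapsto|G(x)^{1/2}B\varphi(x)|^2$, and use $G(x_i)\asymp\Pi(x_i)$.

**(c)** We have
$$\langle Y,\mathcal H_cY\rangle=\tfrac12\sum_{i,j\in I_c}K_{ij}\big(\langle Y_i,\varphi_j\rangle+\langle Y_j,\varphi_i\rangle\big)^2.$$
This form vanishes on $\mathcal Z=\{\mathcal N_c(B):B=-B^T\}$. For antisymmetric $B$ and $R\in\mathcal R_c$,
$$\langle R,\mathcal N_c(B)\rangle=\langle\Theta(R),B\rangle.\tag{3.7}$$
It therefore suffices to prove $\langle Y,\mathcal H_cY\rangle\gtrsim\|Y\|_F^2$ on some complement of $\mathcal Z$.

*The population operator.* Using pseudoinverses, define
$$\mathcal T(x,y)=\kappa(x,y)\,G(x)^{-1/2}\varphi(y)\varphi(x)^TG(y)^{-1/2}.$$
On functions with $f(x)\in L(x)$, the map $f\mapsto\sqrt N\langle G(x)^{-1/2}f(x),\varphi(y)\rangle$ is an isometry into $L^2(\mu)$. Its image $\mathcal V$ consists of the functions that are affine in $y$ for each $x$. Under this isometry, $\mathcal T$ is the compression to $\mathcal V$ of the swap $(x,y)\mapsto(y,x)$. On functions with values in $L(x)^\perp$, the operator $\mathcal T$ is zero.

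In one coordinate, take an orthonormal basis $1,\mathsf a,\mathsf b$ with $\mathsf a=\chi_s(x)$. The swap acts on $\operatorname{span}(\mathsf a,\mathsf b)$ as a reflection with diagonal entries $-\eta,\eta$. Since $x_sy_s=0$, the space $\mathcal V$ is spanned by the product basis functions with at most one factor $\mathsf b$. The swap preserves the set $S$ of nonconstant factors, so we can treat each $S$ separately.

- For $S=\emptyset$, the eigenvalue is $1$.
- For $|S|=1$, the eigenvalues are $1$ and $-1$.
- For $|S|=2$, an operator with eigenvalues $1,1,-1,-1$ is compressed to the complement of $\mathsf b\otimes\mathsf b$. Interlacing and the trace give the eigenvalues $1,-1,-\eta^2$.
- For $|S|\ge3$, the compression has order $|S|+1$ and entries of modulus at most $\eta^{|S|-2}$. Its norm is at most $4\eta$.

The $-1$ eigenspace thus has dimension $\binom{\ell+1}2$. It contains the functions $G(x)^{1/2}B\varphi(x)$ with $B$ antisymmetric. By (3.6), they fill it.

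*The sampled operator.* For typical $x$ and all $y$,
$$\mathcal T(x,y)\mathcal T(x,y)^T\preceq C\beta\,\kappa(x,y)^2\,G(x)^{-1/2}\varphi(y)\varphi(y)^TG(x)^{-1/2}.$$
Here $\kappa\lesssim1$ for typical $y$, and atypical $y$ contribute negligibly to the expectation by Cauchy–Schwarz. Since $N\mathbf E_\nu\varphi\varphi^T=I$ and $\|\Phi\|\le2$, the remaining hypotheses of Lemma 3.5(b) hold.

Let $Y$ be orthogonal to $\mathcal Z$ in the inner product $\sum_iY_i^TG(x_i)Y_i'$, and put $f_i=G(x_i)^{1/2}Y_i$. Then $f^T[\mathcal T_-]f=0$. As $[\mathcal T_+]\succeq0$,
$$\sum_{i,j}K^0_{ij}\langle Y_i,\varphi_j\rangle\langle Y_j,\varphi_i\rangle=(1-\alpha)f^T[\mathcal T]^\circ f\ge-C\varepsilon\|Y\|_F^2.$$
The proof of (a) gives $\sum_{i,j\in I_c}K^0_{ij}\langle Y_i,\varphi_j\rangle^2\gtrsim\|Y\|_F^2$. These two sums make up the form without noise.

The noise again adds independent centered forms of norm $\lesssim\beta$ and total variance $\lesssim\beta$. By Lemma 3.2 it changes the form by $O(\varepsilon)\|Y\|_F^2$, which proves (c). ∎

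By (b) and (3.7), $\Theta\mathcal N_c$ has a bounded inverse on antisymmetric matrices. Put $\mathcal C_c=\mathcal N_c(\Theta\mathcal N_c)^{-1}$. Then
$$\Theta(\mathcal C_cB)=B,\qquad\|\mathcal C_cB\|_F\lesssim\|B\|_F,\qquad|(\mathcal C_cB)_i|\lesssim\sqrt\beta\,\|B\|_F.\tag{3.8}$$

Say that a random matrix $R$ has *variance parameters* $(v^2,w^2)$ if $\mathbf E\langle H,R\rangle^2\lesssim v^2\|H\|_F^2$ for all $H$, and $\mathbf E\langle H,R\rangle^2\lesssim w^2\|H\|_F^2$ for all $H$ with a single nonzero row.

**Lemma 3.8.** *On the events above there are linear maps $\mathcal L_c$ from $\mathcal R$ to the symmetric matrices supported on the zeros of $A$, with the following properties.*

*(a) $\mathcal L_c(R)\Phi=R-\mathcal C_c\Theta(R)$ and $\|\mathcal L_c(R)\|_F\lesssim\|R\|_F$.*

*(b) If $R$ is supported on a set $I$ of rows, then $\mathcal L_c(R)$ depends only on $R$, on the $x_i$ with $i\in I\cup I_c$, and on the noise on pairs that meet $I_c$.*

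*(c) If $\mathcal L_c$ is held fixed and $R$ has variance parameters $(v^2,w^2)$, then $\|\mathbf E\,\mathcal L_c(R)^2\|\lesssim N(w^2+\beta v^2)$.*

*Proof.* Put $R'=R-\mathcal C_c\Theta(R)$, so that $\Theta(R')=0$. We seek a solution of the form
$$Z(Y)=K\circ(Y\Phi_c^T+\Phi_cY^T).$$
Let $Y^{\rm out}$ have rows $(G_i^c)^{-1}R'_i$ outside $I_c$ and zero rows in $I_c$. Then $R''=R'-Z(Y^{\rm out})\Phi$ lies in $\mathcal R_c$. Since $Z(Y^{\rm out})$ is symmetric, $\Theta(R'')=0$. By Lemma 3.7(c) we may set
$$Y=Y^{\rm out}+\mathcal H_c^{-1}R'',\qquad\mathcal L_c(R)=Z(Y),$$
with inverses taken on the ranges. This gives (b). Each step is bounded in the Frobenius norm, so $\|Y\|_F\lesssim\|R\|_F$, and (a) follows.

Row $i$ of the equation in (a) reads
$$G_i^cY_i=R_i-(\mathcal C_c\Theta R)_i-\mathbf 1_{i\in I_c}\sum_jK_{ij}\langle Y_j,\varphi_i\rangle\varphi_j.$$
The last two terms are linear in $R$ and have norm $\lesssim\sqrt\beta\|R\|_F$. So $Y$ has variance parameters $(v^2,w^2+\beta v^2)$.

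For a unit vector $z$, entry $i$ of $Z(Y)z$ is
$$\Big\langle Y_i,\sum_{j\in I_c}K_{ij}z_j\varphi_j\Big\rangle+\mathbf 1_{i\in I_c}\sum_jK_{ij}z_j\langle Y_j,\varphi_i\rangle.$$
The first term is a functional of one row of $Y$, of norm $\lesssim1$. The second is a functional of $Y$ of norm $\lesssim\sqrt\beta$. Summing second moments over $i$ proves (c). ∎

**Lemma 3.9.** *Reveal at most $0.9N$ vertices, starting with $I_c$. At each later step let $R^{(j)}(y)\in\mathcal R$ be a predictable function supported on revealed rows. Suppose that w.h.p., at every step:*

- *under $y\sim\nu$, it has mean zero and variance parameters $(\alpha^2,\beta\alpha^2)$;*
- *$\|R^{(j)}(y)\|_F\lesssim\beta m$ for typical $y$.*

*Then $\|\sum_j\mathcal L_c(R^{(j)}(x_j))\|\lesssim\varepsilon m$ w.h.p.*

*Proof.* Stop as soon as a hypothesis, or one of the preceding estimates restricted to the revealed vertices, fails. Multiply the $j$th term by $\mathbf 1_{\mathcal A_j}(x_j)$. W.h.p. neither operation changes the sum. By Lemma 3.8(b), the map applied at each step is predictable.

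For $\|H\|_F=1$, Cauchy–Schwarz bounds the conditional mean by
$$\big|\mathbf E_\nu\big[\langle H,R^{(j)}\rangle(\Lambda_j\mathbf 1_{\mathcal A_j}-1)\big]\big|\lesssim\alpha\varepsilon.$$
The conditional means therefore contribute $O(N\alpha\varepsilon)=O(\varepsilon m)$ in the Frobenius norm.

The centered terms have norm $\lesssim\beta m$. Since $\Lambda_j\le2$ on $\mathcal A_j$, Lemma 3.8(c) bounds their total conditional variance by $CN^2\beta\alpha^2=C\beta m^2$. Apply Lemma 3.2 with $\theta=\varepsilon/(\beta m)$ and $\tau=100\log N$. ∎

### 3.6 Construction of $Z$

Let $D(y)=(1-\alpha)^{-1}\operatorname{diag}(0,y_1-\alpha,\dots,y_\ell-\alpha)$. All cliques have size $m$, so $\sum_jD(x_j)=0$. Row $i$ of the right side of (3.5) therefore equals $\sum_j\xi_{ij}$, where
$$\xi_{ij}=(1-K_{ij})\varphi_j-\alpha\varphi_i-D(x_j)\varphi_i.$$
The last term is included so that $\xi_{ij}\in L(x_i)$. Indeed, for $s\in x_i$,
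$$\langle a_s,\xi_{ij}\rangle=x_{js}-\alpha-(x_{js}-\alpha)=0.$$

For $a,b\in[5]$, let $R^{ab}\in\mathcal R_a$ have rows $\sum_{j\in I_b}\xi_{ij}$, and put $\Delta_b=\sum_{j\in I_b}D(x_j)$. The symmetry of $K$ gives
$$\Theta(R^{ab}+R^{ba})=-\Theta(\Phi_a\Delta_b)-\Theta(\Phi_b\Delta_a).$$
Choose indices $d(a)\ne a$ and $c(a,b)=c(b,a)\notin\{a,b\}$, and define
$$\tilde R^{ab}=R^{ab}+\mathcal C_{d(a)}\Theta(\Phi_a\Delta_b),\qquad Z=\sum_{a,b}\mathcal L_{c(a,b)}(\tilde R^{ab}).$$
By (3.8), $\Theta(\tilde R^{ab}+\tilde R^{ba})=0$. Since $\sum_b\Delta_b=0$, we also have $\sum\tilde R^{ab}=\sum R^{ab}$. Lemma 3.8(a) now shows that $Z$ satisfies (3.5) exactly.

### 3.7 A Bound on $Z$

**Lemma 3.10.** *W.h.p. $\|Z\|\lesssim\varepsilon m$.*

*Proof.* Fix $a,b$, and write $c=c(a,b)$ and $d=d(a)$. For $i\ne j$ we have $\xi_{ij}=\xi(x_i,x_j)-\zeta_{ij}K^0_{ij}\varphi_j$, where
$$\xi(x,y)=\big(1-(1-\alpha)\kappa(x,y)\big)\varphi(y)-\alpha\varphi(x)-D(y)\varphi(x)\in L(x).$$
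We split $\tilde R^{ab}$ into four parts and bound the image of each under $\mathcal L_c$.

**Case 1: the terms with $i=j$.** Coordinate $s$ of $\xi_{ii}$ is $-\alpha\varphi_{is}$ for $s\in x_i$, and is $O(|\varphi_{is}|)$ otherwise. Hence $N|\xi_{ii}|^2\lesssim t$. This part has Frobenius norm $\lesssim\sqrt t\lesssim\varepsilon m$.

**Case 2: the noise terms.** Treat $i<j$ and $i>j$ separately. Condition on all the $x_i$ and on the noise on pairs that meet $I_c$. This fixes $\mathcal L_c$ and leaves the relevant $\zeta_{ij}$ independent and centered.

Because $\|\Phi\|\le2$, the matrix $\sum\zeta_{ij}K^0_{ij}e_i\varphi_j^T$ has variance parameters $(p,p)$. By Lemma 3.8, its image satisfies the hypotheses of Lemma 3.3 with $\sigma^2\lesssim pN$ and $v,L\lesssim1$. The image has norm $\lesssim\sqrt{pN}+\log^2N\lesssim\varepsilon m$.

**Case 3: the terms $\xi(x_i,x_j)$.** For the terms with $i<j$, reveal $I_c$ and then $I_a\cup I_b$ in increasing order. For $j\in I_b$, let $R^{(j)}(y)$ have rows $\xi(x_i,y)$ for $i\in I_a$ with $i<j$. The terms with $i>j$ are handled in decreasing order. We check the hypotheses of Lemma 3.9.

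For typical $y$, (3.2) and (3.4) give
$$\|R^{(j)}(y)\|_F\lesssim\beta m+\alpha\sqrt\ell+\sqrt t\lesssim\beta m.$$

Let $\kappa^{(s)}$ be the product (3.3) without its $s$th factor, and put $\kappa^{(0)}=\kappa$. The identity $\chi_s^2=1+(\eta^{-1/2}-\eta^{1/2})\chi_s$ gives
$$\sqrt N\,\xi(x,y)_s=\alpha g_s\chi_s(y)+\big(h_s+g_s'\chi_s(y)\big)\big(1-\kappa^{(s)}(x,y)\big).\tag{3.9}$$
Here $g_0=g_0'=0$ and $h_0=1-\alpha$, while for $s\ge1$
$$g_s=1-2\sqrt\eta\,\chi_s(x),\qquad g_s'=(1-\alpha)\big(1-(1-\eta)\sqrt\eta\,\chi_s(x)\big),\qquad h_s=-\alpha\chi_s(x).$$
Thus $|g_s|,|g_s'|\lesssim1$, and $\sum_sh_s^2\lesssim1$ for typical $x$. Formula (3.9) shows that $\mathbf E_y\xi(x,y)=0$.

Fix $H$, supported on the rows of $R^{(j)}$. Write $g_{is},g'_{is},h_{is}$ for the coefficients at $x=x_i$. For $S\ne\emptyset$, the coefficient of $\chi_S(y)$ in $\sqrt N\langle H,R^{(j)}(y)\rangle$ is
$$-(-\eta)^{|S|}\sum_i\chi_S(x_i)\sum_{s\notin S}H_{is}h_{is}\ +\ \begin{cases}\alpha\sum_iH_{is}g_{is},&S=\{s\},\\ -(-\eta)^{|S|-1}\sum_{s\in S}\sum_iH_{is}g'_{is}\chi_{S\setminus s}(x_i),&|S|\ge2.\end{cases}$$
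Introduce the positive semidefinite kernel
$$\mathcal S(x,x')=\sum_{S\ne\emptyset}(2\eta^2)^{|S|}\chi_S(x)\chi_S(x'),$$
and let $q(z)=z^T[\mathcal S]z$. Write $\sum_{s\notin S}$ as $\sum_s-\sum_{s\in S}$, apply Cauchy–Schwarz to the sums over $s\in S$, and use $k+1\le2^k$. Parseval's identity yields
$$N\,\mathbf E_\nu\langle H,R^{(j)}\rangle^2\lesssim\alpha^2\sum_s\Big(\sum_i|H_{is}|\Big)^2+q\Big(\big(\textstyle\sum_sH_{is}h_{is}\big)_i\Big)+\sum_sq\big((H_{is}h_{is})_i\big)+\sum_sq\big((H_{is}g'_{is})_i\big).$$

For typical $x$ we have $\mathcal S(x,x)\lesssim\alpha t\lesssim\beta\alpha^2N$. So the right side is $\lesssim\beta\alpha^2N\|H\|_F^2$ when $H$ has one nonzero row.

The operator $\mathcal S$ has norm $2\eta^2N$. Lemma 3.5(a), applied to $\mathcal S/(\alpha^2N)$, gives $\|[\mathcal S]\|\lesssim\alpha^2N$. So the right side is $\lesssim\alpha^2N\|H\|_F^2$ for every $H$. The variance parameters are $(\alpha^2,\beta\alpha^2)$, and Lemma 3.9 applies.

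**Case 4: the term $\mathcal C_d\Theta(\Phi_a\Delta_b)$.** Since $\Delta_a=-\sum_{b'\ne a}\Delta_{b'}$, it suffices to treat $\Delta=\Delta_{b'}$ with $b'\ne a$. Reveal $I_c\cup I_d\cup I_{b'}$ and then $I_a$. This uses at most four groups. The term equals $\sum_{j\in I_a}R^{(j)}(x_j)$, where
$$R^{(j)}(y)=\tfrac12\,\mathcal C_d\big(\Delta\varphi(y)\varphi(y)^T-\varphi(y)\varphi(y)^T\Delta\big).$$
Set $\chi_0=1$. Entry $(s,s')$ of the commutator is $(\Delta_{ss}-\Delta_{s's'})\chi_s(y)\chi_{s'}(y)/N$. The products with $s<s'$ are centered and orthonormal, and $\|\Delta\|\lesssim m$.

By (3.8), $R^{(j)}$ has mean zero and variance parameters $(\alpha^2,\beta\alpha^2)$. For typical $y$ its Frobenius norm is $\lesssim m|\varphi(y)|^2\lesssim\beta m$. Lemma 3.9 applies again.

Summing over the 25 pairs $(a,b)$ proves the lemma. ∎

### 3.8 Completing the Proof of Theorem 2.1

The matrix $Q=J-K-Z$ is symmetric and equals one wherever $A$ does. By (3.5), $Q\Phi=m\Phi$, so $W=Q-mP$ satisfies $WP=0$. Lemmas 3.6 and 3.10 give $\|W\|\lesssim\varepsilon m$, which is less than $m$ for small $\varepsilon$. This is condition (i) of Lemma 3.1.

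For condition (ii), write $X=\Phi B\Phi^T$ with $B\succeq0$. Since $X$ vanishes on the zeros of $A$,
$$G_i^cB\varphi_i=\sum_{j\in I_c}K_{ij}X_{ji}\varphi_j=0.$$
Lemma 3.7(a) gives $\mathcal N_c(B)=0$. We also have $\mathcal N_c(a_sa_s^T)=0$ for each $s$.

Put $w_s=B_{ss}/(N\alpha(1-\alpha))\ge0$. The matrix $B-\sum_sw_sa_sa_s^T$ has zero $(s,s)$ entry for every $s\ge1$, so it vanishes by Lemma 3.7(b). Hence $X=\sum_sw_su_su_s^T$. ∎

## 4 Conclusions

Overlaps and ties among randomly placed cliques cost the nuclear norm relaxation only a constant factor in the clique size, until the number of cliques is nearly linear in $N$. Throughout this range the optimal set is the simplex spanned by the maximum cliques. This gives a model in which the behaviour observed in [1] is a theorem. For disjoint tied blocks with unequal row sums, Proposition 2.4 rules that behaviour out.

Two questions remain open. The first is whether the logarithm in $\ell\le N/(C_0\log N)$ can be removed. The second concerns the regularization parameter. Our proof covers $\gamma\ge2$, whereas [1] uses $\gamma$ of order $1/m$. An $O(1)$ bound on the entries of $Z$ would extend Theorem 2.1 to that range.

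## Appendix A: Proofs of the Concentration Lemmas

### A.1 Proof of Lemma 3.2

Since $\theta L\le1$, we have $\log\mathbf E[e^{\theta D_j}\mid\text{past}]\preceq\theta^2\mathbf E[D_j^2\mid\text{past}]$. Put $Y=\theta\sum_jD_j-\theta^2V$. Lieb's concavity theorem, applied one step at a time as in [16], gives $\mathbf E\operatorname{Tr}e^Y\le\operatorname{Tr}I$. Hence
$$\mathbf E\operatorname{Tr}(e^Y-I-Y)\le\theta^2\,\mathbf E\operatorname{Tr}V.$$
The function $e^z-1-z$ is nonnegative, and is at least $e^\tau/2$ for $z\ge\tau\ge2$. Markov's inequality gives
$$\Pr(\lambda_{\max}(Y)\ge\tau)\le2\theta^2e^{-\tau}\,\mathbf E\operatorname{Tr}V.$$
Apply this to $D_j$ and to $-D_j$. ∎

### A.2 Proof of Lemma 3.4

At step $j$, let $z_s$ be the number of revealed vertices in $U_s$ minus its mean. Given the past, the coordinates of $x_j$ are independent Bernoulli variables with parameters $\pi_s=\alpha-z_s/(N-j+1)$. Therefore
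$$\Lambda_j=\prod_s(1+\rho_s\chi_s),\qquad\rho_s=\frac{\pi_s-\alpha}{\sqrt{\alpha(1-\alpha)}}.$$

The $z_s$ are independent. By Hoeffding's inequality for sampling without replacement, they are subgaussian with variance proxy $m/4$. So with probability $1-O(N^{-20})$, at every step,
$$\max_s|z_s|\lesssim\sqrt{m\log N},\qquad\sum_sz_s^2\lesssim m(\ell+\log N).$$
As $j\le0.9N$, (3.1) gives
$$\sum_s\rho_s^2\lesssim\beta,\qquad|\rho_s\chi_s|\lesssim\varepsilon/\log N,\qquad\pi_s\le2\alpha.$$

Under either law, $\log\Lambda_j$ is a sum of independent terms of size $O(\varepsilon/\log N)$, with total mean and variance $O(\beta)$. Bernstein's inequality gives $|\log\Lambda_j|\lesssim\varepsilon$ outside a set of probability $O(N^{-100})$. The Chernoff bound gives the same estimate for the atypical vectors. Let $\mathcal A_j$ be the set that remains. Below we stop the process if the bounds on $z_s$ fail.

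**(a)** Replace $f_j$ by $f_j\mathbf 1\{y\in\mathcal A_j,\ \|f_j\|\le L\}$. The conditional means sum to at most $2\bar F$. Also $V\preceq2L\bar F$ and $\operatorname{Tr}V\le N^2L^2$. Apply Lemma 3.2 with $\theta=1/L$ and $\tau=100\log N$.

**(b)** Replace $f_j$ by $f_j\mathbf 1_{\mathcal A_j}$. By Cauchy–Schwarz, this changes $\bar F$ by $O(N^{-40})$. Since $f_j\succeq0$ and $\Lambda_j=1+O(\varepsilon)$ on $\mathcal A_j$, the conditional means sum to within $O(\varepsilon)$ of $\bar F$. The centered terms have norm $\lesssim\beta$, with $\|V\|\lesssim\beta$ and $\operatorname{Tr}V\lesssim N^2\beta^2$. Apply Lemma 3.2 with $\theta=\varepsilon/\beta$ and $\tau=100\log N$. ∎

### A.3 Proof of Lemma 3.5

**(a)** Factor $\mathcal T(x,y)=\psi(x)^T\psi(y)$. Then
$$\|[\mathcal T]\|=\Big\|\sum_i\psi(x_i)\psi(x_i)^T\Big\|,\qquad\|N\,\mathbf E_\nu\psi\psi^T\|=\|\mathcal T\|.$$
Apply Lemma 3.4(a) in each group with $L=O(\beta)$.

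**(b)** Put $\mathcal T_0=\mathcal T-\mathcal T_++\mathcal T_-$, so that $\mathcal T^2=\mathcal T_++\mathcal T_-+\mathcal T_0^2$. The three summands are positive semidefinite, so each has diagonal $O(\beta)$ at typical points. Part (a) gives
$$\|[\mathcal T_\pm]\|\lesssim1,\qquad\|[\mathcal T_0^2]\|\lesssim\varepsilon^2.$$
Block row $i$ of $[\mathcal T_\pm]$ has squared norm at most $\|[\mathcal T_\pm]\|\,\|\mathcal T_\pm(x_i,x_i)\|\lesssim\beta$. The block rows of $[\mathcal T_0]^\circ$ therefore obey the same bound.

Restrict to the union of two groups. Let $\psi_j(y)$ be the block column $(\mathcal T_0(x_i,y))_{i<j}$, padded with zeros. The matrix $N\,\mathbf E_\nu\psi_j\psi_j^T$ is a principal submatrix of $[\mathcal T_0^2]$. Lemma 3.4(a) gives
$$\Big\|\sum_j\psi_j(x_j)\psi_j(x_j)^T\Big\|\lesssim\varepsilon^2+\beta\log N\lesssim\varepsilon^2.$$
The left side is the squared norm of the strictly upper triangular part of $[\mathcal T_0]$ on these two groups. Summing over pairs of groups gives $\|[\mathcal T_0]^\circ\|\lesssim\varepsilon$. Restoring the diagonal blocks of $[\mathcal T_\pm]$ costs $O(\beta)$. ∎
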